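\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\lb}{\overline{\lambda}}

\title{On fraud-proof rules that every artist prefers to pro-rata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Click-fraud under pro-rata is wasteful, yet artists may prefer it to any of the known fraud-proof rules. This paper asks whether fraud can be eliminated without making any artist worse off. We use the model of Yu (2026), with a fixed set of artists, a known linear cost of fake users, and a known limit on their streams. The answer is yes. An explicit mixture of pro-rata and equal division deters fraud by every coalition and, at every streaming profile, pays each artist at least her net gain in the pro-rata equilibrium. We then find all payments that rules with these two properties can make: they are exactly the divisions of the pool that give each artist what she could earn under pro-rata by cheating first. Under strong fraud technology, these payments must include a basic income, even for artists without listeners. With $n$ artists, the required basic incomes approach a share $n/(4(n-1))$ of the pool as the limit on streams grows. With unequal fraud costs, individual fraud can still be deterred at no artist's expense.
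\end{abstract}

\newpage

\section{Introduction}

A streaming platform that uses pro-rata pays the same amount for every stream. An artist can therefore profit from a fake subscriber who streams her music often enough. Under user-centric, a subscriber's fee goes only to the artists that subscriber plays, and the profit disappears. The two rules are compared by \citet{alaei2022} and \citet{bergantinos2025}. \citet{ghosh2025} formalize fraud-proofness, and show that it is satisfied by user-centric and by a new rule, ScaledUserProp.

\citet{yu2026} shows what happens if the platform keeps pro-rata. When a fake user can stream only up to a detection limit, the artists play a contest with a unique equilibrium. If the limit is high, the least popular artists cheat, the total waste is bounded, and the poorest artist may be better off than in a world without fraud. Yu also shows that putting enough weight on user-centric restores honesty.

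Restoring honesty, however, creates losers. Artists with heavy listeners lose their cross-subsidy, and cheaters lose their profits. Since fraud burns money, it is natural to ask whether the savings can compensate all of them. Is there a fraud-proof rule that no artist would veto, when the alternative is pro-rata \emph{together with its fraud}? The existence of savings does not settle the question. Compensation has to be computed from observed streams, and an artist can buy streams in order to pose as someone who is owed more.

This paper answers the question for a fixed set of artists and known fraud parameters. We call a rule \emph{acceptable} if, at every profile, it pays each artist at least her net gain in the pro-rata equilibrium. There are three main results.

First, the following rule is acceptable and fraud-proof: pay every stream the price it would fetch in the pro-rata equilibrium, and divide the rest of the pool equally (Theorem~\ref{thm:simple}). It needs only the data that pro-rata uses. It resists coalitions, as well as fake users who stream below the limit or spread their streams over several artists.

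Second, we characterize the payments of all acceptable fraud-proof rules (Theorem~\ref{thm:all}). Each artist must receive her \emph{first-mover gain}, the most she could earn under pro-rata by buying fake users before her rivals do. There is no other constraint. Although only one artist could actually move first, the pool is always large enough to pay all of these gains at once.

Third, unanimity has a price (Theorem~\ref{thm:income}). In the fraud equilibrium, an artist without listeners earns at most a fraction $1/n^2$ of the pool, where $n$ is the number of artists. An acceptable fraud-proof rule must pay her a fraction of order $1/n$ under any given strong technology. With many artists and a high detection limit, about a quarter of the pool must be paid per head. In particular, none of the rules mentioned in the first two paragraphs is both acceptable and fraud-proof.

We also discuss user-centric weights, unequal fraud costs, and eligibility thresholds of the kind used by Spotify. With a threshold rule as the status quo and at least three artists, the answer to our question is no.

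The model and its equilibrium are due to \citet{yu2026}, and our notion of fraud-proofness adapts that of \citet{ghosh2025} to Yu's cost and detection limit. To our knowledge, the streaming literature has not used the equilibrium gains as a participation constraint. Equal division is studied axiomatically by \citet{bergantinos2026}; here a per-head payment is forced by incentives. For a single agent with linear manipulation costs, it is a familiar step to pay her the value of her best manipulation; see \citet{kephart2016}, and \citet{perez2022} for settings where manipulation cannot be dispensed with. The first-mover gain applies this step to each artist. Our work lies in showing that the resulting claims fit in one budget and that the remainder can be shared without reviving fraud. \citet{zumer2026} study bankruptcy rules that deter costly false claims, without a status quo that claimants must be compensated for.

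Our tools come from contest theory. We solve a lottery contest with head starts \citep{franke2018} by share functions \citep{cornes2005}, and the value of moving first goes back to \citet{dixit1987}. The closest question we know in that literature is whether two adversaries can settle while limiting or avoiding arming \citep{anbarci2002,bevia2010,garfinkel2021}. We treat any number of players and require one rule to work for all head starts.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:simple} gives the explicit rule, Section~\ref{sec:all} the characterization, and Section~\ref{sec:income} the basic income. Section~\ref{sec:discussion} discusses the three variations, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Model}\label{sec:model}

There is a fixed set $N$ of $n\ge2$ artists. A \emph{profile} $P$ is a finite non-empty list of user types. Type $j$ has mass $m_j>0$, and each of its users plays $\lambda_j>0$ streams, of which a share $\pi_{ij}$ goes to artist $i$. Masses are real numbers because fraud is divisible. Let $m=\sum_jm_j$, let $\lb$ be the average number of streams per user, and let $d_i$ be artist $i$'s share of all streams. Each user pays a fee of $1$, and a fraction $\beta\in(0,1)$ of the fees forms the pool. A \emph{rule} assigns to each profile non-negative payments $R_i(P)$ that sum to $m\beta$. Pro-rata is $R^{pr}_i=m\beta d_i$.

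A unit mass of fake users costs $\delta>1$, fees included, and a fake user can play at most $\lambda_0$ streams. The platform knows $\delta$ and $\lambda_0$. Following \citet{yu2026}, put
\[
\xi=\frac{\delta-\beta}{\beta},\qquad V=\frac{\lambda_0-\lb}{\xi\lb}.
\]
It is convenient to count streams in units of $\lambda_0$:
\[
s_i=\frac1{\lambda_0}\sum_jm_j\lambda_j\pi_{ij},\qquad \sigma=\sum_{i\in N}s_i,\qquad E=m-\sigma=m\Big(1-\frac{\lb}{\lambda_0}\Big).
\]
Thus $\delta s_i$ is what it would cost to fake all of artist $i$'s streams, and $V=E/(\xi\sigma)$.

In the fraud game, each artist $i$ buys a mass $x_i\ge0$ of users who stream her, and only her, $\lambda_0$ times. Denote the resulting profile by $P\oplus x$. It has $s+x$ in place of $s$, and the same $E$. Artist $i$'s net gain is $R_i(P\oplus x)-\delta x_i$. Under pro-rata this equals
\begin{equation}\label{eq:gain}
\beta s_i+\beta E\,\frac{s_i+x_i}{\sigma+\sum_jx_j}-(\delta-\beta)x_i .
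\end{equation}
The pro-rata game has a unique pure equilibrium (\citealp{yu2026}; see also Lemma~\ref{lem:eq}). Let $G_i^*(P)$ be artist $i$'s net gain in it, and let $T^*=T^*(P)$ be its ratio of fake to real streams. We have $T^*=0$ if and only if $(1-\min_id_i)V\le1$. In that case the fraud technology is \emph{weak} at $P$, and otherwise it is \emph{strong}.

\begin{definition}
A rule $R$ is \emph{fraud-proof} if
\[
\sum_{i\in C}\big[R_i(P')-R_i(P)\big]\le\delta y
\]
for every $C\subseteq N$, whenever $P'$ is obtained from a profile $P$ by adding users of total mass $y$ who each play at most $\lambda_0$ streams. It is \emph{acceptable} if $R_i(P)\ge G_i^*(P)$ for all $i$ and $P$.
\end{definition}

The added users may stream any artists, so fraud-proofness excludes more deviations than the fraud game contains. In particular it makes honesty weakly dominant, and $R_i(P)$ is then what artist $i$ takes home. Wherever the technology is weak, the gains $G_i^*$ exhaust the pool, so an acceptable rule must coincide with pro-rata. As in \citet{yu2026}, welfare refers to artists only. The platform gives up its cut of the fake subscriptions.

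\section{A simple acceptable rule}\label{sec:simple}

Suppose the platform treats the observed streams as real and computes how much fraud they would provoke under pro-rata. It can use the answer to decide how far to depart from pro-rata.

\begin{theorem}\label{thm:simple}
The rule
\[
R_i^{\circ}(P)=m\beta\Big[(1-\gamma)d_i+\frac{\gamma}{n}\Big],\qquad\text{where}\quad\gamma=\Big(1-\frac{\lb}{\lambda_0}\Big)\frac{T^*}{1+T^*},
\]
is fraud-proof and acceptable.
\end{theorem}

The first term, $m\beta(1-\gamma)d_i$, is what artist $i$'s real streams would earn in the pro-rata equilibrium, after dilution by fake streams. An artist who would have stayed honest keeps this amount and receives the second term on top. For an artist who would have cheated, the second term covers the profit from cheating. The rule depends on the profile only through the number of users and each artist's stream count.

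Theorem~\ref{thm:simple} bears on the fairness argument for tolerating fraud. Proposition~2 of \citet{yu2026} shows that fraud can raise the lowest utility above its level under honest pro-rata. Under $R^\circ$, the lowest utility is at least as high as in both of these outcomes, and nothing is wasted.

\section{All acceptable payments}\label{sec:all}

Suppose artist $i$ could buy fake users publicly before the pro-rata game is played. Let $\one_i$ be the $i$th unit vector, and define her \emph{first-mover gain} and the \emph{free surplus} by
\[
L_i(P)=\sup_{y\ge0}\big\{G_i^*(P\oplus y\one_i)-\delta y\big\},\qquad\Delta(P)=m\beta-\sum_{i\in N}L_i(P).
\]
Clearly $L_i\ge G^*_i$. The inequality can be strict, because an early purchase crowds out rival cheaters.

Nobody moves first in our game, but these gains matter all the same. A rule cannot distinguish $P$ with $y$ fake users from a real profile $P\oplus y\one_i$, at which it owes artist $i$ at least $G_i^*(P\oplus y\one_i)$. Every artist can therefore claim $L_i$. The following lemma, which is the main step of the paper, shows that the claims are compatible.

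\begin{lemma}\label{lem:key}
For every profile $P$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\Delta(P)\ge0$, with equality if and only if the technology is weak at $P$.
\item $\Delta(P\oplus x)\le\Delta(P)$ for all $x\in\mathbb R^N_+$. The inequality is strict if $x\ne0$ and the technology is strong at $P$.
\end{enumerate}
\end{lemma}

To see the idea, give artist $k$ a few more streams. If nobody reacted, the changes in revenue shares would sum to zero. We show that each first mover does at least as well as in this passive benchmark, once her own reaction and those of her followers are taken into account. This gives (b). With enough added streams, fraud stops and the surplus is zero, which gives (a).

Part (b) also says that no artist can enlarge the surplus by cheating. The platform is therefore free to divide it in any fixed proportions.

\begin{theorem}\label{thm:all}
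Fix a profile $P$ and a vector $r$ with $\sum_ir_i=m\beta$. There is an acceptable fraud-proof rule with $R(P)=r$ if and only if $r_i\ge L_i(P)$ for all $i$. More precisely:
\begin{enumerate}[label=(\alph*)]
\item Every acceptable fraud-proof rule satisfies $R_i\ge L_i$ at all profiles.
\item For all weights $\omega\in\mathbb R^N_+$ that sum to one, the rule $R_i^\omega=L_i+\omega_i\Delta$ is acceptable and fraud-proof.
\item If all weights are positive, honesty is strictly dominant in the fraud game under $R^\omega$, and $R_i^\omega(P)>G_i^*(P)$ for every $i$ whenever the technology is strong at $P$.
\end{enumerate}
\end{theorem}

The necessity in (a) uses only individual deviations in the fraud game. Hence protection against coalitions and disguised fake users comes at no further cost. The rules $R^\omega$ use only stream counts and the number of users, so user-level data do not enlarge the set of attainable payments either.

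\section{The price of unanimity}\label{sec:income}

We now compare the floor $L_i$ with the equilibrium gain $G_i^*$. Both are best measured against $\delta s_i$, the cost of faking the artist's streams. We assume $V>1$, which holds whenever the technology is strong.

\begin{theorem}\label{thm:income}
Suppose $V>1$, and let $K=m\beta(1-\lb/\lambda_0)$.
\begin{enumerate}[label=(\alph*)]
\item $G_i^*>\delta s_i$ for all $i$, and $\sum_i(G_i^*-\delta s_i)\le K/n$.
\item For all $i$,
\[
\delta s_i+\frac{K}{4n}\Big(1-\frac1V\Big)^2\le L_i\le G_i^*+\frac{K}{4n}.
\]
\item If $\max_jd_j\le\frac{2n-3}{4(n-1)^2}V$, then for all $i$,
\[
G_i^*=\delta s_i+\frac{K}{n^2}\qquad\text{and}\qquad L_i=\delta s_i+\frac{K}{4(n-1)}.
\]
\end{enumerate}
\end{theorem}

By (a), competition among many artists removes almost all income above $\delta s_i$. One might expect that compensating them is then almost free. Part (b) shows that it is not. However the streams are distributed, each artist must receive a basic income on top of $\delta s_i$, and these incomes sum to at least $\frac K4(1-1/V)^2$ for every $n$. If $\lambda_0\to\infty$ at a fixed profile, (c) eventually applies and the floors sum in the limit to $\frac{n}{4(n-1)}m\beta$. Part (c) also shows that the constant $1/4$ cannot be improved in either bound of (b).

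The reason is that any artist can pose as a superstar. In the fraud equilibrium, streams earn a margin of up to order $1/n$ over their cost. A superstar with a fixed share of all streams can thus earn a rent of order $K/n$. This is negligible for her, but it is comparable to the average artist's income, and it has to be offered to everyone who could imitate her.

\citet{ghosh2025} say that a rule satisfies \emph{no free-ridership} if it pays nothing to an artist without streams. Theorem~\ref{thm:income} shows that no acceptable rule has this property. For fraud-proof rules, the conflict persists when every artist has listeners.

\begin{corollary}\label{cor:veto}
Let $R$ be fraud-proof and satisfy no free-ridership. For any positive streamshares $d$ and any $V>1$, there is a profile with these values at which at least $n-1$ artists receive strictly less than $G_i^*$.
\end{corollary}

User-centric, ScaledUserProp, and all mixtures of pro-rata and user-centric satisfy no free-ridership. None of them is therefore both acceptable and fraud-proof.

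\section{Discussion of alternative settings}\label{sec:discussion}

\subsection{User-centric weights}

The free surplus need not be divided in fixed proportions. Let
\[
w_i=\sum_jm_j\pi_{ij}\max\{1-\lambda_j/\lambda_0,\,0\}.
\]
This is a user-centric count that discounts each user according to how close she is to the detection limit. If $\Delta>0$, then $\sum_lw_l\ge E>0$.

\begin{proposition}\label{prop:uc}
The rule $R_i=L_i+\Delta\,w_i/\sum_lw_l$, with the last term read as zero when $\Delta=0$, is acceptable and fraud-proof.
\end{proposition}

When $V>1$ and no user exceeds $\lambda_0$, the weighted rule of \citet{yu2026} with weight $1/V$ on pro-rata can be written as $\delta s_i+(m\beta-\delta\sigma)w_i/\sum_lw_l$. Proposition~\ref{prop:uc} says that this rule becomes acceptable once its floor $\delta s_i$ is raised to $L_i$.

\subsection{Unequal fraud costs}

Suppose artist $i$ pays a known cost $\delta_i>1$ per unit of fake users. The pro-rata equilibrium is still unique. Define $G_i^*$, $L_i$, $\Delta$ and acceptability with $\delta_i$ in place of $\delta$.

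\begin{proposition}\label{prop:costs}
For arbitrary costs, $\Delta\ge0$ at every profile. Suppose that $\omega$ puts all weight on an artist with the lowest cost, or that $\omega$ is arbitrary and two artists share the lowest cost. Then $R^\omega$ is acceptable, and honesty is weakly dominant in the fraud game under $R^\omega$.
\end{proposition}

The proof applies to any lottery contest with linear costs and head starts that are not all zero. In such a contest the first-mover payoffs sum to at most the prize, and there is a way of sharing the prize that removes all effort and harms nobody. We make no claim about coalitions when costs differ.

\subsection{Qualification thresholds}

It might be thought that the equilibrium of any rule can be improved upon in this way. The qualification policy discussed in \citet{yu2026} shows otherwise. Fix $\widehat\lambda>0$. The \emph{threshold rule} divides the pool pro-rata among the artists with at least $\widehat\lambda$ streams, and in an arbitrary way if there are none.

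\begin{proposition}\label{prop:threshold}
Let $n\ge3$. There are $n$ profiles, at each of which the threshold rule has a unique pure equilibrium, such that no fraud-proof rule pays every artist at least her equilibrium gain at all of them.
\end{proposition}

At these profiles the platform is small relative to the threshold, and the first artist to qualify deters all others. The first-mover gains then exceed the pool. Lemma~\ref{lem:key} shows that pro-rata never rewards moving first to this extent.

\section{Concluding remarks}\label{sec:conclusion}

With a fixed set of artists and known fraud parameters, the waste caused by click-fraud under pro-rata can be removed with the consent of every artist. The payments that achieve this are exactly those that cover the first-mover gains, and under strong technology they include a basic income. A basic income invites fake artist identities, which are outside our model. A platform that can verify its artists can thus end fraud unanimously. A platform that insists on paying only for streams must either tolerate fraud or, at some profiles, overrule all artists but one.

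\newpage
\appendix
\section{Proofs}

\subsection{The underlying contest}\label{apx:contest}

In this subsection and the next we allow unequal costs. Put $\delta=\min_i\delta_i$ and $c_i=(\delta_i-\beta)/(\delta-\beta)$, so that $c_i=1$ in the main model.

If $E\le0$, the gain \eqref{eq:gain} is strictly decreasing in $x_i$, at $P$ and at every $P\oplus x$. Then $G_i^*=L_i=R_i^{pr}$ and $\Delta=0$.

If $E>0$, put $a=\xi s/E=d/V$ and $z=\xi x/E$, with sums $A=1/V$ and $Z$. The gain becomes
\[
\beta s_i+\beta E\Big[\frac{a_i+z_i}{A+Z}-c_iz_i\Big].
\]
We study the contest whose payoffs are given by the bracket, for all $a\in\mathbb R_+^N\setminus\{0\}$. For $Y>0$ let
\[
h_i(Y;a)=\max\{a_i/Y,\ 1-c_iY\}.
\]

\begin{lemma}\label{lem:eq}
The contest has a unique pure equilibrium. Its total $S(a)=A+Z$ is the unique root of $\sum_ih_i(S;a)=1$, and is continuous and non-decreasing in $a$. Artist $i$'s share is $p_i=h_i(S;a)$, and she cheats if and only if $a_i/S<1-c_iS$. Her payoff is
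\begin{equation}\label{eq:U}
U_i(a)=c_ia_i+p_i(1-c_iS)=\begin{cases}a_i/S&\text{if $i$ is honest,}\\ c_ia_i+(1-c_iS)^2&\text{if $i$ cheats.}\end{cases}
\end{equation}
Moreover, $U_i$ is non-increasing in $a_k$ for $k\ne i$.
\end{lemma}

\begin{proof}
For any $z$, write $S=A+Z$ and $p_i=(a_i+z_i)/S$. The payoff of $i$ is concave in $z_i$, with derivative $(1-p_i)/S-c_i$. So $z$ is an equilibrium if and only if, for all $i$, we have $p_i\ge1-c_iS$ with equality when $p_i>a_i/S$. This says that $p_i=h_i(S;a)$.

The sum $\sum_ih_i(Y;a)$ is jointly continuous and non-decreasing in $a$. It is strictly decreasing in $Y$, because some $a_i$ is positive. It is at least $1$ at $Y=A$ and tends to $0$ as $Y\to\infty$. Hence the root exists, is unique, and is continuous and non-decreasing in $a$. It yields the equilibrium $z_i=Sh_i(S;a)-a_i\ge0$. Substituting $z_i=Sp_i-a_i$ gives \eqref{eq:U}.

For fixed $a_i$, the expression in \eqref{eq:U} is continuous in $S$ and non-increasing on both branches, since $1-c_iS>0$ for a cheater. This proves the last claim.
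\end{proof}

Call artist $k$ \emph{admissible} if every $j\ne k$ has a rival $l\ne j$ with $c_l\le c_j$. An artist with the lowest cost is admissible. If two artists share the lowest cost, as in the main model, then all artists are admissible.

Fix $a$ and an admissible $k$, and consider the path $a(\tau)=a+\tau\one_k$ for $\tau\ge0$. We write $S$, $p_i$ and $U_i$ as functions of $\tau$, and let $\tau_0$ be the equilibrium purchase $z_k$ at $a$. Define
\[
g_k(\tau)=\frac{1-p_k}{S},\qquad g_i(\tau)=-\frac{p_i}{S}\quad(i\ne k).
\]
These are the rates at which the shares would change if nobody reacted. They sum to zero.

\begin{lemma}\label{lem:path}
\begin{enumerate}[label=(\alph*)]
\item For $\tau<\tau_0$, artist $k$ cheats and $S$ is constant. For $\tau>\tau_0$, she is honest and $p_k>1-c_kS$.
\item Outside finitely many points, $S$ and all $U_i$ are continuously differentiable in $\tau$, with $0\le S'\le1$ and $U_i'\ge g_i$.
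\item At such a point, $U_k'>g_k$ if $\tau>\tau_0$ and some artist cheats.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau\le\tau_0$, the value $h_k(S(0);a(\tau))$ does not depend on $\tau$. So $S$ is constant, and $k$ buys $\tau_0-\tau$. For $\tau<\tau_0$, equation \eqref{eq:U} then gives $U_i'=0\ge g_i$ for $i\ne k$, and $U_k'=c_k=g_k$.

Let $\tau>\tau_0$. Then $h_k(S(\tau_0);a(\tau))>p_k(\tau_0)$, so $S(\tau)>S(\tau_0)$. Since $p_k=1-\sum_{j\ne k}h_j(S;a)$, it follows that
\[
p_k(\tau)\ge p_k(\tau_0)\ge1-c_kS(\tau_0)>1-c_kS(\tau).
\]
Thus $k$ is honest, which completes (a), and
\begin{equation}\label{eq:inverse}
a_k+\tau=S-\sum_{j\ne k}\max\{a_j,\ S(1-c_jS)\}.
\end{equation}

Every cheater $j$ has $p_j<1/2$. Indeed, take $l\ne j$ with $c_l\le c_j$, so that $p_j=1-c_jS\le1-c_lS\le p_l$. If $l=k$, the last inequality is strict. If $l\ne k$, then $p_j+p_l\le1-p_k<1$, because $a_k+\tau>0$.

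The right side of \eqref{eq:inverse} is piecewise quadratic in $S$, with finitely many pieces. Differentiating inside a piece gives
\[
\frac1{S'}=1+\sum_{j\text{ cheats}}(1-2p_j).
\]
So $0<S'\le1$, and $S'<1$ if someone cheats. Now differentiate \eqref{eq:U}.
\begin{itemize}
\item If $i\ne k$ is honest, then $U_i'=-p_iS'/S\ge g_i$.
\item If $i$ cheats, then $c_i=(1-p_i)/S$ and $1/S'\ge2(1-p_i)$. Hence $U_i'=-2c_ip_iS'\ge g_i$.
\item Finally, $U_k'=(1-p_kS')/S\ge g_k$, strictly if $S'<1$. \qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Define
\[
\Ub_i(a)=\sup_{y\ge0}\{U_i(a+y\one_i)-c_iy\},\qquad D(a)=1-\sum_i\Ub_i(a).
\]
For $E>0$, the change of variables in Appendix~\ref{apx:contest} gives
\begin{equation}\label{eq:dictionary}
G_i^*=\beta s_i+\beta E\,U_i(a),\qquad L_i=\beta s_i+\beta E\,\Ub_i(a),\qquad\Delta=\beta E\,D(a).
\end{equation}
Let
\[
f_i(Y;a)=c_ia_i+(1-c_iY)\Big(1-\sum_{j\ne i}h_j(Y;a)\Big).
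\]
By \eqref{eq:U}, $U_i(a+y\one_i)-c_iy=f_i(S(a+y\one_i);a)$. As $y$ ranges over $[0,\infty)$, the total $S(a+y\one_i)$ ranges over $[S(a),\infty)$. Also $f_i\to-\infty$ as $Y\to\infty$. Therefore
\begin{equation}\label{eq:leader}
U_i(a)=f_i(S(a);a),\qquad\Ub_i(a)=\max_{Y\ge S(a)}f_i(Y;a).
\end{equation}

In the main model all artists are admissible. So Lemma~\ref{lem:key} follows from \eqref{eq:dictionary} and the next lemma, with part (c) applied one coordinate at a time.

\begin{lemma}\label{lem:contest}
\begin{enumerate}[label=(\alph*)]
\item $\Ub_i(a)-c_ia_i$ is non-increasing in every coordinate of $a$.
\item If nobody cheats at $a$, then $\Ub_i(a)=a_i/A$ for all $i$, and $D(a)=0$.
\item If $k$ is admissible and $\varepsilon>0$, then $D(a+\varepsilon\one_k)\le D(a)$, strictly if someone cheats at $a$.
\item If someone cheats at $a$, then $D(a)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
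(a) For the coordinate $a_i$, this follows from the definition of $\Ub_i$. For the other coordinates, it follows from the last claim of Lemma~\ref{lem:eq}.

(b) The number $U_i(a+y\one_i)-c_iy$ is the payoff of $i$ in the contest at $a$ when she buys some amount and her rivals buy non-negative amounts. It does not fall if the rivals buy nothing. Her best reply to honest rivals is zero, so the number is at most $a_i/A=U_i(a)$.

(c) For each $i$, let $Y_i$ attain the maximum in \eqref{eq:leader} at $a$. Let $\theta_i$ be the largest $\tau\in[0,\varepsilon]$ with $S(\tau)\le Y_i$. We claim that
\begin{equation}\label{eq:split}
\Ub_i(a(\varepsilon))-\Ub_i(a)\ge\int_0^{\theta_i}\frac{\partial}{\partial\tau}f_i(Y_i;a(\tau))\,d\tau+\int_{\theta_i}^{\varepsilon}U_i'(\tau)\,d\tau .
\end{equation}
If $\theta_i=\varepsilon$, this holds because $Y_i$ is still feasible in \eqref{eq:leader} at $a(\varepsilon)$. If $\theta_i<\varepsilon$, then $S(\theta_i)=Y_i$, so $f_i(Y_i;a(\theta_i))=U_i(a(\theta_i))$. The right side of \eqref{eq:split} then equals $U_i(a(\varepsilon))-\Ub_i(a)$, and the claim follows from $\Ub_i\ge U_i$.

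Both integrands are at least $g_i$. For the second, this is Lemma~\ref{lem:path}(b). For $i=k$, the first integrand is $c_k$, and $c_k\ge g_k$ because $p_k\ge1-c_kS$. For $i\ne k$, it is either $0$ or $c_i-1/Y_i$, according to which branch of $h_k(Y_i;a(\tau))$ applies. On $[0,\theta_i]$ we have
\begin{equation}\label{eq:first}
c_i-\frac1{Y_i}\ge c_i-\frac1{S}\ge-\frac{p_i}{S}=g_i .
\end{equation}
Summing \eqref{eq:split} over $i$ and using $\sum_ig_i=0$ gives $D(a(\varepsilon))\le D(a)$.

Now suppose that someone cheats at $a$. By the monotonicity just proved, it suffices to obtain strictness for small $\varepsilon$. By continuity we may thus assume that someone cheats on all of $[0,\varepsilon]$.

Case 1: $\tau_0=0$. By Lemma~\ref{lem:path}(a) and (c), both integrands for artist $k$ exceed $g_k$ outside finitely many points.

Case 2: $\tau_0>0$. Take $\varepsilon<\tau_0$. Then $S$ is constant and every $\theta_i$ equals $\varepsilon$. Since $p_k=1-c_kS<1$, some $i\ne k$ has $p_i>0$, and hence $g_i<0$. If $Y_i=S$, then $h_k(Y_i;a(\tau))$ is constant and the first integrand is $0>g_i$. If $Y_i>S$, the first inequality in \eqref{eq:first} is strict, so both possible values of the integrand exceed $g_i$.

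In either case the summed inequality is strict.

(d) Let $k$ have the lowest cost. For large $\varepsilon$ we have $S(\varepsilon)\ge A+\varepsilon\ge1/c_k$, so nobody cheats at $a(\varepsilon)$. By (c) and (b), $D(a)>D(a(\varepsilon))=0$.
\end{proof}

\subsection{A sufficient condition for fraud-proofness}

From now on $c_i=1$, except in the proof of Proposition~\ref{prop:costs}. We write $|v|$ for the sum of the coordinates of a vector $v$. If $A\ge1$, then $S\ge1$, so nobody cheats and $S=A$.

\begin{lemma}\label{lem:test}
Let $\psi:\mathbb R^N_+\setminus\{0\}\to\mathbb R^N_+$ satisfy $|\psi|=1$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\psi(a)=a/A$ whenever $A\ge1$;
\item each $b_i(a)=\psi_i(a)-a_i$ is non-increasing in every coordinate of $a$.
\end{enumerate}
Let $R_i=\beta s_i+\beta E\psi_i(\xi s/E)$ when $E>0$, and $R=R^{pr}$ when $E\le0$. Then each $R_i$ is non-decreasing in $E$ for fixed $s$, and $R$ is fraud-proof.
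\end{lemma}

\begin{proof}
Regard $R$ as a function of $(s,E)$, with $E>-\sigma$. Its payments sum to $\beta(\sigma+E)$. By (i) and $\beta\xi=\delta-\beta$,
\begin{align}
R_i&=\beta s_i(1+E/\sigma)&&\text{for }E\le\xi\sigma,\label{eq:low}\\
R_i&=\delta s_i+\beta E\,b_i(\xi s/E)&&\text{for }E>0.\label{eq:high}
\end{align}
Expression \eqref{eq:low} is non-decreasing in $E$. For $E\ge\xi\sigma$ we have $A\le1$, so $b_i(a)\ge b_i(a/A)=0$. On this range, the last term of \eqref{eq:high} is a product of non-negative factors that are non-decreasing in $E$. This proves the first claim.

Users of total mass $y$ with at most $\lambda_0$ streams each add a vector $v\ge0$ to $s$, and add $\eta=y-|v|\ge0$ to $E$. We make the two changes in turn.

Step 1: add $v$ to $s$. If $E>0$, then by \eqref{eq:high} and (ii) each $R_i$ rises by at most $\delta v_i$. If $E\le0$, then by \eqref{eq:low} no payment falls, and the total rises by $\beta|v|$. In both cases, any coalition gains at most $\delta|v|$.

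Step 2: add $\eta$ to $E$. No payment falls, and the total rises by $\beta\eta$. So any coalition gains at most $\beta\eta$.

The overall gain is at most $\delta|v|+\beta\eta\le\delta y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:simple}}

If $E\le0$, then $T^*=0$ and $R^\circ=R^{pr}=G^*$. If $E>0$, then $1+T^*=S/A$ and $m\gamma=E(1-A/S)$. So $R^\circ$ has the form in Lemma~\ref{lem:test}, with
\[
\psi_i(a)=\frac{a_i}{S}+\frac1n\Big(1-\frac AS\Big)=\frac{a_i}S+\frac{Z}{nS}.
\]
Summing $p_i\ge1-S$ over $i$ gives $1-S\le1/n$. Hence
\[
U_i=\frac{a_i}{S}+\frac{z_i(1-S)}{S}\le\frac{a_i}S+\frac{Z}{nS}=\psi_i,
\]
and $R^\circ$ is acceptable by \eqref{eq:dictionary}.

Condition (i) of Lemma~\ref{lem:test} is clear. For (ii), move along $a(\tau)=a+\tau\one_k$ and use $0\le S'\le1$ from Lemma~\ref{lem:path}. For $i\ne k$, since $A\le S$,
\[
S\psi_i'=-\frac1n+\Big(\frac An-a_i\Big)\frac{S'}{S}\le-\frac1n+\frac{A}{nS}\le0 .
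\]
For $i=k$,
\[
S\psi_k'=1-\frac1n+\Big(\frac An-a_k\Big)\frac{S'}{S}.
\]
Let $\kappa=S-(1-1/n)\ge0$. If $k$ cheats, then $S'=0$. If $k$ is honest, then $a_k/S\ge1-S$, so $(A/n-a_k)/S\le\kappa$. In both cases the last term is at most $\kappa$. Thus $S\psi_k'\le S$, that is, $b_k'\le0$. \qed

\subsection{Proof of Theorem \ref{thm:all}}

(a) For all $y\ge0$, fraud-proofness and acceptability give
\[
R_i(P)\ge R_i(P\oplus y\one_i)-\delta y\ge G_i^*(P\oplus y\one_i)-\delta y.
\]
Now take the supremum over $y$.

(b) By Lemma~\ref{lem:key}, $R_i^\omega\ge L_i\ge G_i^*\ge0$, and the payments sum to $m\beta$. So $R^\omega$ is an acceptable rule. By \eqref{eq:dictionary}, it has the form in Lemma~\ref{lem:test} with $\psi_i=\Ub_i+\omega_iD$. Condition (i) follows from Lemma~\ref{lem:contest}(b), and condition (ii) from Lemma~\ref{lem:contest}(a) and (c).

For the equivalence, necessity is (a). Conversely, let $r\ge L(P)$. If $\Delta(P)>0$, take $\omega=(r-L(P))/\Delta(P)$. Otherwise $r=L(P)$, and any $\omega$ will do.

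(c) The strict gain follows from Lemma~\ref{lem:key}(a). For strict dominance, let $Q$ be the profile that includes the purchases of $i$'s rivals, and let $Q'=Q\oplus y\one_i$ with $y>0$.

Suppose the technology is strong at $Q$. Then $\Delta(Q')<\Delta(Q)$, while $L_i(Q')-\delta y\le L_i(Q)$ by the definition of $L_i$. So $R_i^\omega(Q')-\delta y<R_i^\omega(Q)$.

Suppose it is weak at $Q$. By Lemma~\ref{lem:key} it is also weak at $Q'$, so $R^\omega$ is pro-rata at both profiles. At $Q$, zero is a best reply to honest rivals under pro-rata. It is the only one, because \eqref{eq:gain} is strictly concave or strictly decreasing in $x_i$. \qed

\subsection{Proofs of Theorem \ref{thm:income} and Corollary \ref{cor:veto}}

\noindent\textit{Proof of Theorem \ref{thm:income}.} Here $K=\beta E>0$, $A=1/V<1$, and $\beta s_i+Ka_i=\delta s_i$. Write
\[
H_j(q)=h_j(1-q;a)=\max\Big\{\frac{a_j}{1-q},\ q\Big\},\qquad q^*=1-S.
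\]
Each $H_j$ is non-decreasing. Since $\sum_jH_j(0)=A<1$ and $H_j(q)\ge q$, we have $0<q^*\le1/n$. By \eqref{eq:U}, \eqref{eq:dictionary} and \eqref{eq:leader},
\[
G_i^*=\delta s_i+Kq^*p_i,\qquad L_i=\delta s_i+KB_i,\qquad B_i=\max_{0\le q\le q^*}q\Big(1-\sum_{j\ne i}H_j(q)\Big).
\]
Negative values of $q$ can be omitted, because the bracket is at least $p_i\ge q^*>0$ for all $q\le q^*$.

(a) This follows from $p_i\ge q^*>0$, $\sum_ip_i=1$ and $q^*\le1/n$.

(b) For $0\le q\le q^*$, the objective equals
\[
q\Big(1-\sum_{j\in N}H_j(q)\Big)+qH_i(q)\le q(1-nq)+q^*p_i\le\frac1{4n}+q^*p_i .
\]
This is the upper bound. For the lower bound take $q=(1-A)/(2n)$. Since $A\le1-q$, we have $A/(1-q)\le A+q$. Using $H_j(q)\le a_j/(1-q)+q$, we obtain
\[
\sum_{j\in N}H_j(q)\le A+(n+1)q\le1,\qquad\sum_{j\ne i}H_j(q)\le A+nq.
\]
The first inequality shows that $q\le q^*$. The second gives $B_i\ge q(1-A-nq)=(1-A)^2/(4n)$.

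(c) Let $q_0=1/(2(n-1))$, so that $q_0\le1/n\le1/2$. The hypothesis says that $a_j\le q_0(1-q_0)$ for all $j$. Hence $H_j(q)=q$ on $[q_0,1/2]$, and $q^*=p_i=1/n$. The objective is at most $q(1-(n-1)q)\le1/(4(n-1))$, with equality at $q_0$. \qed

\medskip
\noindent\textit{Proof of Corollary \ref{cor:veto}.} Put $s=d/(\xi V)$ and fix an artist $k$. Each $i\ne k$ is streamed by a mass $s_i$ of users who play only her, $\lambda_0$ times. Artist $k$ is streamed by a mass $s_k+1$ of users who play only her, $\lambda_0s_k/(s_k+1)$ times. This profile has $E=1$ and the required $d$ and $V$.

If the listeners of some $i\ne k$ are removed, no free-ridership gives her zero. Fraud-proofness then implies $R_i\le\delta s_i$ at the full profile. By Theorem~\ref{thm:income}(a), $\delta s_i<G_i^*$. \qed

\subsection{Proofs of Propositions \ref{prop:uc}, \ref{prop:costs}, and \ref{prop:threshold}}

\noindent\textit{Proof of Proposition \ref{prop:uc}.} The rule is acceptable because $R_i\ge L_i$. Regard it as a function of $(s,E,w)$ with $|w|\ge E$. Added users change these to $(s+v,E+\eta,w+u)$, where $u\ge0$ and $|u|=\eta$. We repeat the two steps of Lemma~\ref{lem:test}.

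In Step 1, $E$ and $w$ are fixed. The rule then agrees with $R^\omega$ for a constant $\omega$, and the same bound applies.

In Step 2, it suffices to show that no payment falls. The floor $L_i$ equals $R_i^\omega$ for any $\omega$ with $\omega_i=0$, so it is non-decreasing in $E$ by Lemma~\ref{lem:test}. The remaining term is zero when $E\le0$. When $E>0$, it equals
\[
\beta\cdot D(\xi s/E)\cdot w_i\cdot\frac{E}{|w|}.
\]
All factors are non-negative, and none falls in Step 2. For $D$ this is Lemma~\ref{lem:contest}(c). The ratio $E/|w|$ is at most one, and its numerator and denominator both rise by $\eta$. \qed

\medskip
\noindent\textit{Proof of Proposition \ref{prop:costs}.} By Lemma~\ref{lem:contest}(b) and (d), $\Delta\ge0$ for arbitrary costs. So $R^\omega$ is an acceptable rule. Let $Q$ be the profile that includes the purchases of $i$'s rivals, and let $y\ge0$. By the definition of $L_i$, we have $L_i(Q\oplus y\one_i)-\delta_iy\le L_i(Q)$. Under either hypothesis, every artist with $\omega_i>0$ is admissible. So $\omega_i\Delta(Q\oplus y\one_i)\le\omega_i\Delta(Q)$ by Lemma~\ref{lem:contest}(c). Adding the two inequalities shows that honesty is a best reply. \qed

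\medskip
\noindent\textit{Proof of Proposition \ref{prop:threshold}.} Let $\widehat s=\widehat\lambda/\lambda_0$. Since $n\ge3$, we can choose $m$ with
\[
\frac{n}{n-1}\,\xi\widehat s<m<2\xi\widehat s.
\]
Then $\rho=\beta+\beta m/(2\widehat s)$ is less than $\delta$. Choose $\varepsilon\in(0,\widehat s)$ with $\rho\varepsilon<(\delta-\rho)(\widehat s-\varepsilon)$. Let $P$ have user mass $m$ and $\sigma=\varepsilon$, and put $P^i=P\oplus\widehat s\,\one_i$ for each $i$.

At $P^i$, artist $i$ qualifies whatever is bought. So an artist who buys fake users without qualifying makes a loss. Suppose that nobody does this, and that some $j\ne i$ qualifies. Let $Y$ be the total streams of the qualifying artists, in units of $\lambda_0$. Then $Y\ge2\widehat s$ and $Y\ge\widehat s+|x|$. The pool is $\beta(m+\widehat s+|x|)\le\beta(m+Y)$, so a unit of streams earns at most $\rho$. Since $x_j\ge\widehat s-\varepsilon$, the net gain of $j$ is at most $\rho(x_j+\varepsilon)-\delta x_j<0$.

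Honesty guarantees a non-negative gain. Therefore all $j\ne i$ are honest in any pure equilibrium. Artist $i$ then receives the whole pool, and she buys nothing because $\delta>\beta$. The same calculations show that universal honesty is an equilibrium. In it, artist $i$ earns $\beta(m+\widehat s)$.

If a fraud-proof rule $R$ paid her this much at $P^i$, then
\[
R_i(P)\ge\beta(m+\widehat s)-\delta\widehat s=\beta(m-\xi\widehat s)>\frac{m\beta}{n}.
\]
This cannot hold for all $i$. \qed

\end{document}
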